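# A sharp threshold between fixed and random Gaussian design for testing high-dimensional linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract** In a normal linear model with unknown variance and a fixed $n\times p$ design of rank $n$, the global null hypothesis has no nontrivial unbiased test. A random design can remove this obstruction. This paper asks how much randomness is needed. We generate $N$ standard Gaussian designs, freeze them, and run the experiment on one of them chosen at random. For $n\to\infty$ and $n\le p^{1-\delta}$, there is a sharp threshold at $N_c=p^2/(2n^2)$. Below it, with high probability, every unbiased test has constant power, and no signal strength guarantees power above the level $\alpha$. Above it, with high probability, every bounded set of coefficients admits an exact, strictly unbiased test. If moreover $n\ge p^{3/4+\delta}$ and $N/N_c$ has a positive finite limit, boundedness can be dropped, and the maximin power at every fixed signal to noise ratio is asymptotically $1-(1-\alpha)\min(1,N_c/N)$. The main step extends the sharp threshold for random ellipsoid fitting from points to Gaussian frames of growing dimension.

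**Keywords** Ellipsoid fitting · High-dimensional test · Maximin power · Randomized design · Unbiasedness

**Mathematics Subject Classification** 62H15 · 62J05 · 60B20

## 1 Introduction

Let $\mathbf X_1,\dots,\mathbf X_N$ be a fixed list of $n\times p$ matrices, and consider the model

$$\mathbf y=\mathbf X_L\boldsymbol\beta+\sigma\mathbf z. \tag{1}$$

Here $L$ is uniform on $\{1,\dots,N\}$, the error $\mathbf z\sim\mathcal N_n(0,\mathbf I_n)$ is independent of $L$, and $\boldsymbol\beta\in\mathbb R^p$ and $\sigma>0$ are unknown. From one observation of $(L,\mathbf y)$ we wish to test

$$\mathcal H_0:\boldsymbol\beta=0\quad\text{against}\quad\mathcal H_1:\boldsymbol\beta\ne0. \tag{2}$$

The case $N=1$ is the fixed design model. Goeman et al. (2006) observed that their test is biased in high dimensions. Wang and Xu (2021) proved that this is unavoidable: if the design has rank $n$, only the constant test is unbiased, and no test has guaranteed power above its level, however strong the signal. They stressed the contrast with random design, which is the setting of Ingster et al. (2010) and Zhong and Chen (2011). For instance, with a freshly drawn Gaussian design and $p=o(n^2)$, the signal to noise ratio can be estimated consistently (Dicker, 2014).

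This contrast raises a question which, to our knowledge, has not been studied. *Among how many designs must one randomize before the impossibility theorem ceases to hold?* We answer it for lists obtained by drawing standard Gaussian designs once and then holding them fixed. About $p/n$ such designs identify $\boldsymbol\beta$. The number needed for testing is much larger, namely

$$N_c=\frac{p^2}{2n^2}.$$

The question leads to the equations $\mathbf X_i\mathbf B\mathbf X_i^\top=\mathbf I_n$, $i\le N$, in a positive definite unknown $\mathbf B$. This is the block ellipsoid fitting problem of Saunderson et al. (2012, Section 5). For $n=1$ it asks for a centered ellipsoid through $N$ random points. In that case Bandeira and Maillard (2025) proved the conjectured threshold $p^2/4$ for approximate fits. Exact fits were settled recently; see Misiakiewicz and Wen (2026), de la Cerda et al. (2026) and Koehler and Sohn (2026). These results concern independent scalar equations. In our problem each design contributes $n(n+1)/2$ dependent equations, and the number of independent designs may be an arbitrarily small power of $p$.

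We obtain three results. First, for an arbitrary list, we give two dual semidefinite conditions. One excludes nontrivial unbiased tests, and the other produces strictly unbiased tests on any bounded set of coefficients. Second, for Gaussian lists with $n\to\infty$ and $n\le p^{1-\delta}$, we prove that the first condition gives way to the second at $N\sim N_c$. Third, when also $n\ge p^{3/4+\delta}$, we determine the limiting maximin power and construct tests that are strictly unbiased on the whole parameter space.

Section 2 treats arbitrary lists. Section 3 contains the threshold and the power analysis, and Section 4 concludes. All proofs are in the Appendix.

## 2 Existence of unbiased tests

Fix $0<\alpha<1$. A test is a family $\varphi=(\varphi_1,\dots,\varphi_N)$ of measurable maps from $\mathbb R^n$ to $[0,1]$. Its power is

$$\pi_\varphi(\boldsymbol\beta,\sigma)=\frac1N\sum_{i=1}^N\mathrm E\,\varphi_i(\mathbf X_i\boldsymbol\beta+\sigma\mathbf z).$$

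It has level $\alpha$ if $\pi_\varphi(0,\sigma)\le\alpha$ for all $\sigma$. It is *conditionally exact* if $\mathrm E\,\varphi_i(\sigma\mathbf z)=\alpha$ for all $i$ and $\sigma$. Our negative results cover all level $\alpha$ tests, and the tests we construct are conditionally exact. For $M>0$, the maximin power is

$$\pi^*(M)=\sup_{\varphi\text{ of level }\alpha}\ \inf_{\|\boldsymbol\beta\|^2\ge M\sigma^2}\pi_\varphi(\boldsymbol\beta,\sigma).$$

A *fit* for the list is a matrix $\mathbf B\succ0$ with $\mathbf X_i\mathbf B\mathbf X_i^\top=\mathbf I_n$ for all $i$. A *certificate* is a family of symmetric matrices $\mathbf A_i$ such that

$$\operatorname{tr}\mathbf A_i=0\ \text{ for all }i,\qquad\sum_{i=1}^N\mathbf X_i^\top\mathbf A_i\mathbf X_i\succ0.$$

No list has both, as one sees by taking the inner product of the last sum with $\mathbf B$.

**Theorem 1** *Let $0<R<\infty$.*

*(a) Suppose the list has a fit. Then $\pi^*(M)=\alpha$ for every $M$. If a level $\alpha$ test has power at least $\alpha$ for all $\|\boldsymbol\beta\|\le R$ and $\sigma>0$, then its power equals $\alpha$ on the whole parameter space.*

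*(b) Suppose the list has a certificate. Then some conditionally exact test has power greater than $\alpha$ for all $0<\|\boldsymbol\beta\|\le R$ and $\sigma>0$.*

A single design of rank $n$ always has a fit, so part (a) extends the obstruction found by Wang and Xu (2021). Under the prior $\boldsymbol\beta\sim\mathcal N_p(0,\mathbf B)$, the signal is indistinguishable from additional noise on every design in the list.

*Remark 1* A fixed nuisance design of rank $q$ can be added to (1). For tests that use $\mathbf y$ only through its residual from that design, all our results hold with $n-q$ in place of $n$.

## 3 Gaussian lists

From now on, probability statements refer to the generation of the list. Levels and powers are always computed with the list held fixed.

**Assumption 1** *The entries of $\mathbf X_1,\dots,\mathbf X_N$ are iid $\mathcal N(0,1)$. As $p\to\infty$, we have $2\le n\le p^{1-\delta}$ for a fixed $\delta\in(0,1)$, and $N/N_c$ is bounded away from $0$ and $\infty$.*

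### 3.1 Critical number of designs

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and nuclear norms.

**Theorem 2** *Suppose Assumption 1 holds.*

*(a) If $\limsup Nn(n+1)/p^2<1/2$, then the list has a fit with probability tending to one.*

*(b) If $\liminf N(n-1)(n+2)/p^2>1/2$, then with probability tending to one the list has a certificate satisfying*

$$\max_i\|\mathbf A_i\|\le1,\qquad\sum_{i=1}^N\mathbf X_i^\top\mathbf A_i\mathbf X_i\succeq\frac{\sqrt{Nnp}}{\log^2p}\,\mathbf I_p. \tag{3}$$

A fit passes to shorter lists, and a certificate passes to longer ones by appending zero matrices. Hence the following consequence needs no bounds on $N/N_c$.

**Corollary 1** *Suppose the designs have iid $\mathcal N(0,1)$ entries, $n\to\infty$ and $n\le p^{1-\delta}$. Fix $\varepsilon>0$. With probability tending to one, the conclusions of Theorem 1(a) hold for every $R$ if $N\le(1-\varepsilon)N_c$, and the conclusion of Theorem 1(b) holds for every $R$ if $N\ge(1+\varepsilon)N_c$.*

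*Remark 2* The threshold concerns typical lists. A list built for the purpose needs only $\lceil p/(n-1)\rceil$ designs. Choose the first $n-1$ rows of the designs so that together they span $\mathbb R^p$, make each last row sufficiently small, and take $\mathbf A_i=\operatorname{diag}(1,\dots,1,1-n)$.

*Remark 3* The proof borrows three ideas. The reduction to a Gaussian problem governed by the inequality of Gordon (1985) follows Bandeira and Maillard (2025). Splitting a candidate into a head and a tail, and conditioning on the head, follows Misiakiewicz and Wen (2026). The comparison is made by integration by parts, as in Nourdin et al. (2014) and Peccati and Turchi (2021), which avoids replacing the dependent equations one at a time. We add a bound on the comparison error by a single operator norm, and a nuclear norm lower bound for heads of low rank. Both survive transposition of the data matrix, so one argument proves both parts of Theorem 2.

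### 3.2 Test procedure

Suppose $N/N_c\to\tau>1+\varepsilon$ for a fixed $\varepsilon>0$, and put $N_1=\lceil(1+\varepsilon)N_c\rceil$. For each $S\subset\{1,\dots,N\}$ of size $N_1$, choose a certificate $(\mathbf A_i^S)_{i\in S}$ for that sublist which satisfies (3) with $N_1$ in place of $N$. Under the conditions of Theorem 3(b) below, all these certificates exist with probability tending to one. Define

$$T_i(\mathbf y)=\max_{S\ni i}|\mathbf y^\top\mathbf A_i^S\mathbf y|,\qquad\theta=\sqrt{N/n}\,\log p.$$

Let $(\mathbf A_i)$ be one of the chosen certificates, extended by zero matrices. Put

$$\psi_i(\mathbf y)=\alpha+\frac{\mathbf y^\top\mathbf A_i\mathbf y}{\|\mathbf y\|^2\log p},\qquad h_i(\mathbf y)=\{1-\psi_i(\mathbf y)\}\,\mathbf 1\{T_i(\mathbf y)>\theta\|\mathbf y\|^2\}.$$

Our test is

$$\varphi_i(\mathbf y)=\psi_i(\mathbf y)+h_i(\mathbf y)-\mathrm E\,h_i(\mathbf z). \tag{4}$$

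The term $\psi_i$ secures unbiasedness for weak signals, and $h_i$ supplies the power for stronger ones.

### 3.3 Power analysis

**Theorem 3** *Suppose Assumption 1 holds, $n\to\infty$ and $N/N_c\to\tau$. Fix $M>0$.*

*(a) We have $\pi^*(M)\le1-(1-\alpha)\min(1,1/\tau)+o_P(1)$.*

*(b) Suppose also that $n\ge p^{3/4+\delta}$ and $\tau>1+\varepsilon$. With probability tending to one, (4) is a conditionally exact test, its power exceeds $\alpha$ for all $\boldsymbol\beta\ne0$ and $\sigma>0$, and*

$$\inf_{\|\boldsymbol\beta\|^2\ge M\sigma^2}\pi_\varphi(\boldsymbol\beta,\sigma)\ge1-(1-\alpha)\frac{1+\varepsilon}{\tau}-o(1).$$

*Consequently, if $n\ge p^{3/4+\delta}$, then for every $\tau\in(0,\infty)$,*

$$\pi^*(M)\xrightarrow{P}1-(1-\alpha)\min(1,1/\tau). \tag{5}$$

The limit (5) moves from the fixed design value $\alpha$ towards the random design value $1$ as the list grows. It does not depend on $M$. An arbitrarily strong signal can be hidden from about $N_c$ designs, and the test (4) detects it on essentially all the others. Thus a guaranteed type II error $b<1-\alpha$ requires about $(1-\alpha)N_c/b$ designs.

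## 4 Conclusions

For Gaussian lists with $n\to\infty$ and $n\le p^{1-\delta}$, the impossibility theorem for fixed design persists until the experimenter randomizes among about $p^2/(2n^2)$ designs. For $n\ge p^{3/4+\delta}$ we have also found the maximin power beyond that point. For smaller $n$ we have proved only the upper bound in (5), and strict unbiasedness only on bounded sets of coefficients. The case $n\asymp p$ and nonnormal errors are not covered. The test (4) uses exponentially many certificates, so it shows what is attainable and is not proposed for routine use.

## Appendix

Boldface is dropped. In asymptotic arguments $p$ is large, and $c,C$ are positive constants that do not depend on $n$, $p$ or $N$. We use Gaussian concentration, the Hanson–Wright inequality, the contraction principle and the standard singular value bounds for Gaussian matrices; see Vershynin (2018).

If $y\sim\mathcal N_n(\mu,I)$ and $A$ is symmetric with trace zero, then

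$$\mathrm E\{y^\top Ay\,f(\|y\|^2)\}=\mu^\top A\mu\ \mathrm Ef\{\chi^2_{n+4}(\|\mu\|^2)\} \tag{6}$$

whenever the expectations exist. For $f(x)=e^{-sx}$ this follows by completing the square. The general case follows from uniqueness of Laplace transforms.

***Proof of Theorem 1*** (a) Let $B$ be a fit and $b\sim\mathcal N_p(0,B)$. Each $X_ib$ is standard normal, so

$$\mathrm E\,\pi_\varphi(\beta+\sqrt s\,b,\sigma)=\pi_\varphi(\beta,\sqrt{\sigma^2+s}). \tag{7}$$

Take $\beta=0$ and $\sigma=1$, and let $s\to\infty$. Since $\Pr(s\|b\|^2\ge M)\to1$, we get $\pi^*(M)\le\alpha$. The constant test gives equality.

By (7), the function $u(x,s)=\pi_\varphi(B^{1/2}x,\sqrt s)-\alpha$ solves the heat equation $\partial_su=\Delta u/2$. Under the stated hypothesis, $u\ge0$ on $\{\|B^{1/2}x\|<R\}\times(0,\infty)$ and $u(0,s)=0$ for all $s$. By the strong minimum principle, $u$ vanishes on this cylinder. It is real analytic in $x$, so it vanishes everywhere.

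(b) Scale the certificate so that $\|A_i\|\le\min(\alpha,1-\alpha)$, and set

$$\varphi_i(y)=\alpha+K^{-1}y^\top A_iy\,\mathbf 1\{\|y\|^2\le K\}.$$

By (6), this test is conditionally exact and

$$\pi_\varphi(\beta,\sigma)-\alpha=\frac1{KN}\sum_iv_i\,\beta^\top X_i^\top A_iX_i\beta,\qquad v_i=\Pr\{\chi^2_{n+4}(\|X_i\beta\|^2/\sigma^2)\le K/\sigma^2\}.$$

Let $v_0>0$ be the same probability with noncentrality zero. It suffices to make all ratios $v_i/v_0$ close to $1$, uniformly over $\|\beta\|\le R$ and $\sigma>0$. We have $\exp\{-\|X_i\beta\|^2/(2\sigma^2)\}\le v_i/v_0\le1$. This handles $\sigma\ge\sigma_0$ for a large $\sigma_0$, whatever $K$ is. For $\sigma\le\sigma_0$, we have $v_i\to1$ uniformly as $K\to\infty$. ∎

**Notation for Theorem 2.** Let $G$ be a standard Gaussian $D\times D'$ matrix, where $D=Jd$ and $D'=J'd'$. We treat two cases together.

- Case A: $G$ consists of $X_1,\dots,X_N$ stacked vertically, and $(J,d,J',d')=(N,n,1,p)$.
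- Case B: $G$ is the transpose of that matrix, and $(J,d,J',d')=(1,p,N,n)$.

In both cases,

$$Dd\asymp D'd'\asymp p^2,\qquad dd'=np,\qquad D/d'\asymp D'/d\asymp p/n\ge p^\delta. \tag{8}$$

Let $\mathbb S$ be the space of symmetric block diagonal matrices with $J$ blocks of size $d$. Define $\mathbb S'$ likewise from $J'$ and $d'$. For block diagonal $P$ and $Q$ of these two shapes, not necessarily symmetric, put

$$Z(P,Q)=\operatorname{tr}(PGQG^\top)-\operatorname{tr}P\operatorname{tr}Q,\qquad\Lambda=\max_{\|P\|_F=\|Q\|_F=1}|Z(P,Q)|.$$

The variable $\Lambda$ is the same in both cases. For $P\in\mathbb S$, let $Y(P)\in\mathbb S'$ be the block diagonal part of $G^\top PG-(\operatorname{tr}P)I$. Then $Z(P,Q)=\langle Y(P),Q\rangle$ for $Q\in\mathbb S'$.

Let $G_j$ be the $j$th block of $d$ rows of $G$, and let $\mathcal E$ be the event $\max_j\|G_j\|\le2\sqrt{D'}$. By (8), $\Pr(\mathcal E^c)\le e^{-cD'}$. Every $P\in\mathbb S$ can be written as $\sum_l\lambda_l\xi_l\xi_l^\top$, where $|\lambda_1|\ge|\lambda_2|\ge\cdots$ and the $\xi_l$ are orthonormal and each supported in one block. It follows that

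$$\|Y(P)\|_1\le\sqrt{D'}\,\Lambda\|P\|_F,\qquad\text{and on }\mathcal E,\quad\|Y(P)\|_1\le5D'\|P\|_1. \tag{9}$$

Put $m=\lceil p^{\delta/4}\rceil$ and $k=md'$. The *head* $P_{\rm h}$ is the sum of the first $k$ spectral terms of $P$, and the *tail* is $P_{\rm t}=P-P_{\rm h}$. Call $P$ *regular* if

$$\|P_{\rm t}\|_F=1,\qquad\|P_{\rm h}\|_1\le m^{3/4}\sqrt{d'}.$$

A regular $P$ satisfies $\|P_{\rm t}\|\le\|P_{\rm h}\|_1/k\le m^{-1/4}/\sqrt{d'}$.

Finally, for a $D'\times D'$ matrix $W$, take the upper right $\lfloor d'/2\rfloor\times\lceil d'/2\rceil$ corner of each of its $J'$ diagonal blocks. Let $\|W\|_{\rm c}$ be the sum of the nuclear norms of these corners. This is a seminorm, and $\|W\|_{\rm c}\le\|W\|_1$.

**Lemma 1** *Under Assumption 1, $\mathrm E\Lambda^2\le Cp^2\log p$. In particular, $\Pr(\Lambda\le p\log p)\to1$.*

*Proof* Define $\mathcal L_iQ=X_iQX_i^\top-(\operatorname{tr}Q)I_n$ on all $p\times p$ matrices. Then $\Lambda^2=\|\sum_i\mathcal L_i^*\mathcal L_i\|$. An off-diagonal entry of $\mathcal L_iQ$ has second moment $\|Q\|_F^2$, and a diagonal entry has second moment at most $2\|Q\|_F^2$. Hence $\|\sum_i\mathrm E\,\mathcal L_i^*\mathcal L_i\|\le Nn(n+1)\le Cp^2$. Also $\|\mathcal L_i\|\le\|X_i\|^2+\sqrt{np}$, so $\mathrm E\max_i\|\mathcal L_i\|^2\le Cp^2$.

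Independent positive semidefinite matrices $W_i$ of size $\ell$ satisfy

$$\mathrm E\Big\|\sum_iW_i\Big\|\le2\Big\|\sum_i\mathrm EW_i\Big\|+C\log(2\ell)\,\mathrm E\max_i\|W_i\|;$$

see Tropp (2016). Apply this with $\ell=p^2$. ∎

**Lemma 2** *Under Assumption 1, outside an event of probability at most $e^{-cD'/m}$, the event $\mathcal E$ occurs and the following hold.*

*(a) Every $P\in\mathbb S$ of rank at most $k$ satisfies $\|Y(P)\|_{\rm c}\ge m^{-2/3}D'\|P\|_1$.*

*(b) If $\Lambda\le p\log p$, then every nonzero $P\in\mathbb S$ with*

$$\|Y(P)\|_{\rm c}\le m^{-1}D'\|P_{\rm h}\|_1+\sqrt{D'}\,p\log p\,\|P_{\rm t}\|_F \tag{10}$$

*is a positive multiple of a regular matrix.*

*Proof* (a) Put $\eta=\delta/64$, so that $k^\eta\le m^{1/8}$. For $1\le r\le k$, let $\mathcal P_r$ consist of those $P\in\mathbb S$ of rank at most $mr$ with $|\lambda_r|=1$ and $|\lambda_l|\le(r/l)^{1+\eta}$ for all $l$.

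Fix $P\in\mathcal P_r$. The vectors $g_l=G^\top\xi_l$ are iid standard normal. Let $\hat g_l$ be the projection of $g_l$ onto the ball of radius $2\sqrt{D'}$, and put

$$f=\Big\|\sum_l\lambda_l\hat g_l\hat g_l^\top\Big\|_{\rm c}.$$

On $\mathcal E$ we have $f=\|Y(P)\|_{\rm c}$. Condition on the $g_l$ with $l\le r/2$. As a function of the remaining vectors, $f$ is Lipschitz with constant

$$4\sqrt{D'}\Big(\sum_{l>r/2}\lambda_l^2\Big)^{1/2}\le C\sqrt{D'r}.$$

The family of corners of $\hat g_l\hat g_l^\top$ has a symmetric distribution, as one sees by changing the signs of the first $\lfloor d'/2\rfloor$ coordinates in every block. By symmetry and the contraction principle, the conditional mean of $f$ is at least $\mathrm E\|\sum_{r/2<l\le r}\hat g_l\hat g_l^\top\|_{\rm c}$. Removing the hats changes this by at most $Cr$.

Each corner then has the form $UV^\top$, where $U$ and $V$ are independent standard Gaussian matrices with $\lceil r/2\rceil$ columns. Its singular values $s_j$ satisfy

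$$\mathrm E\sum_js_j^2\ge cd'^2r,\qquad\mathrm E\sum_js_j^4\le Cd'^3r(d'+r).$$

Hölder's inequality gives $\mathrm E\sum_js_j\ge cd'r/\sqrt{1+r/d'}$. So the conditional mean of $f$ is at least $4e_r$, where

$$e_r=\frac{c_0D'r}{\sqrt{1+r/d'}}\ge\frac{cD'r}{\sqrt m}$$

and $c_0>0$ is a constant. Gaussian concentration yields $\Pr(f<3e_r)\le e^{-cD'r/m}$.

An element of $\mathcal P_r$ is described by at most $mr$ block labels, unit vectors in $\mathbb R^d$ and polynomially bounded eigenvalues. Hence $\mathcal P_r$ has a $p^{-1}$-net in nuclear norm of size $\exp(Cmrd\log p)$. By (8), $m^2d\log p=o(D')$. A union bound and (9) show that, outside an event of the stated probability, $\mathcal E$ occurs and $\|Y(P)\|_{\rm c}\ge2e_r$ for all $r\le k$ and $P\in\mathcal P_r$.

Now let $P\ne0$ have rank at most $k$. Choose $r$ to maximize $r^{1+\eta}|\lambda_r|$, and scale $P$ so that $|\lambda_r|=1$. The sum $P'$ of its first $mr$ spectral terms lies in $\mathcal P_r$. If $r\ge d'$, then $P'=P$. If $r<d'$, then $\|P-P'\|_1\le rm^{-\eta}/\eta$, and (9) gives $\|Y(P-P')\|_{\rm c}\le e_r$. In either case $\|Y(P)\|_{\rm c}\ge e_r$. Since $\|P\|_1\le Cr^{1+\eta}\le Crm^{1/8}$, part (a) follows.

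(b) By (a), (9) and (10),

$$(m^{-2/3}-m^{-1})D'\|P_{\rm h}\|_1\le2\sqrt{D'}\,p\log p\,\|P_{\rm t}\|_F.$$

As $p/\sqrt{D'}\asymp\sqrt{d'}$, this gives $\|P_{\rm h}\|_1\le m^{3/4}\sqrt{d'}\|P_{\rm t}\|_F$. In particular $P_{\rm t}\ne0$, and $P/\|P_{\rm t}\|_F$ is regular. ∎

Let $H$ and $H'$ be independent standard Gaussian elements of $\mathbb S$ and $\mathbb S'$ for the Frobenius inner product.

**Lemma 3** *Suppose Assumption 1 holds. Let $\mathcal C$ be either $\mathbb S$ or its positive semidefinite cone. Let $\mathcal Q\subset\mathbb S'$ be a nonrandom compact set whose elements satisfy*

$$\|Q\|_F=1,\qquad\|Q\|\le\log p/\sqrt{D'}. \tag{11}$$

*Suppose that a $\mathcal Q$-valued function $Q^*$ of $H'$ satisfies, for a fixed $\varepsilon_0>0$,*

$$\mathrm E\langle H',Q^*\rangle-\mathrm E\max_{P\in\mathcal C,\ \|P\|_F=1}\langle H,P\rangle\ge\varepsilon_0p. \tag{12}$$

*Then on $\mathcal E$, apart from an event of probability at most $\exp(-cp^2/\log^2p)$, every regular $P\in\mathcal C$ satisfies*

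$$\max_{Q\in\mathcal Q}\langle Y(P),Q\rangle\ge\varepsilon_0p+\langle Y(P_{\rm h}),\mathrm EQ^*\rangle.$$

*Proof* Fix the head $P_0$ of a regular element of $\mathcal C$, together with the projection $\Pi=\sum_{l\le k}\xi_l\xi_l^\top$. Define

$$\mathcal T=\{P\in\mathcal C:\ \Pi P=0,\ \|P\|_F=1,\ \|P\|\le2m^{-1/4}/\sqrt{d'}\}.$$

The matrix $W=Y(P_0)$ depends only on $\Pi G$. For $P\in\mathcal T$, the variable $Z(P,Q)$ depends only on the independent matrix $(I-\Pi)G$. We may therefore condition on $\Pi G$ and treat $W$ as a constant. By (9) it suffices to consider $\|W\|_F\le p^3$. Put

$$F=\min_{P\in\mathcal T}\max_{Q\in\mathcal Q}\{Z(P,Q)+\langle W,Q\rangle\}.$$

*Step 1: the mean of $F$.* Replace $\mathcal T$ and $\mathcal Q$ by $p^{-3}$-nets in Frobenius norm, of size $\exp(Cp^2\log p)$. This changes the expectations below by $O(1)$. For an index $a=(P,Q)$ we can write

$$x_a:=Z(P,Q)=g^\top M_ag-\operatorname{tr}M_a,\qquad g=\operatorname{vec}G,\quad M_a=Q\otimes P.$$

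Let $x'$ be an independent centered Gaussian array with covariances $2\operatorname{tr}(M_aM_b)$. For $\nu>0$ define

$$\Phi(x)=-\frac1\nu\log\sum_P\Big[\sum_Q\exp\{\nu x_{P,Q}+\nu\langle W,Q\rangle\}\Big]^{-1}.$$

This differs from the corresponding min-max by at most $Cp^2\log p/\nu$. Differentiation gives $\sum_{a,b}|\partial_{ab}\Phi|\le4\nu$.

Gaussian integration by parts gives $\mathrm E\{x_af(g)\}=\mathrm E\langle M_ag,\nabla f(g)\rangle$. Hence, with $x(s)=\sqrt s\,x+\sqrt{1-s}\,x'$,

$$\frac{\mathrm d}{\mathrm ds}\mathrm E\Phi(x(s))=\sum_{a,b}\mathrm E\big[\partial_{ab}\Phi(x(s))\{g^\top M_aM_bg-\operatorname{tr}(M_aM_b)\}\big].$$

For $b=(\tilde P,\tilde Q)$, the term in braces equals $Z(P\tilde P,\tilde QQ)$. Its modulus is at most $\Lambda\|P\|\|Q\|$. By Lemma 1 and (8), the derivative is $O(\nu m^{-1/4}\log^{3/2}p)$. Taking $\nu=pm^{1/8}$ shows that replacing $x$ by $x'$ changes $\mathrm EF$ by $o(p)$.

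Gordon's inequality concerns two Gaussian arrays with equal means. It states that the first has the smaller expected min-max if its increment variances equal those of the second within rows and dominate them between rows. Here the minimum is over rows; see Peccati and Turchi (2021, Theorem 1).

Take $x''_{P,Q}=\sqrt2\langle H,P\rangle+\sqrt2\langle H',Q\rangle$. Its increment variances exceed those of $x'$ by

$$4(1-\langle P,\tilde P\rangle)(1-\langle Q,\tilde Q\rangle),$$

which is nonnegative and vanishes when $P=\tilde P$. Apply the inequality to $x''$ and $x'$, both shifted by $\langle W,Q\rangle$, and bound the maximum below by its value at $Q^*$. By (12),

$$\mathrm EF\ge\sqrt2\,\varepsilon_0p+\langle W,\mathrm EQ^*\rangle-o(p),$$

uniformly in $P_0$, $\Pi$ and $W$.

*Step 2: concentration.* On the convex set of matrices that defines $\mathcal E$, the gradient $2PGQ$ of $Z(P,Q)$ has Frobenius norm at most $4\log p$. Let $\hat F$ be $F$ evaluated at the projection of $(I-\Pi)G$ onto this set. Then $\hat F$ is $4\log p$-Lipschitz. It equals $F$ on $\mathcal E$, because $\Pi$ is block diagonal. Moreover,

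$$|\mathrm E\hat F-\mathrm EF|\le2\mathrm E(\|G\|_F^2\mathbf 1_{\mathcal E^c})=o(1).$$

Therefore

$$\Pr\big(\mathcal E,\ F<1.2\,\varepsilon_0p+\langle W,\mathrm EQ^*\rangle\big)\le\exp(-cp^2/\log^2p). \tag{13}$$

*Step 3: all heads.* The pairs $(P_0,\Pi)$ admit a $p^{-10}$-net in Frobenius norm of size $\exp(Ckd\log p)$. Since $kd=mnp\le Cp^{2-3\delta/4}$, the bound (13) survives a union over this net.

Given a regular $P\in\mathcal C$, choose a net point $(P_0,\Pi)$ close to its own pair. After normalization, $(I-\Pi)P_{\rm t}(I-\Pi)$ belongs to $\mathcal T$ and lies within $Cp^{-10}$ of $P_{\rm t}$. By (9), on $\mathcal E$ these replacements change $Y(P_{\rm h})$ and $Y(P_{\rm t})$ by $o(1)$ in Frobenius norm. This proves the lemma. ∎

***Proof of Theorem 2*** We work on the event $\Lambda\le p\log p$ and on the events provided by Lemmas 2 and 3.

(a) Use Case A with $\mathcal C=\mathbb S$. Let $\mathcal Q$ consist of the negative semidefinite matrices satisfying (11). Let $H'_-$ be the projection of $H'$ onto the negative semidefinite cone. Put $Q^*=H'_-/\|H'_-\|_F$ when this belongs to $\mathcal Q$, and $Q^*=-I/\sqrt p$ otherwise.

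By symmetry, $\mathrm E\|H'_-\|_F^2=p(p+1)/4$. Also $\operatorname{Var}\|H'_-\|_F\le1$ and $\|H'\|=O_P(\sqrt p)$. Thus $\mathrm E\langle H',Q^*\rangle=p/2+o(p)$. The second term of (12) is at most $\{Nn(n+1)/2\}^{1/2}$, so (12) holds. By rotation invariance, $\mathrm EQ^*=-sI$ with $0\le s\le p^{-1/2}$.

With probability tending to one, $\max_i\|X_iX_i^\top-pI\|\le p/m$. On this event every $P\in\mathbb S$ satisfies

$$|\operatorname{tr}Y(P_{\rm h})|\le p\|P_{\rm h}\|_1/m. \tag{14}$$

Suppose there is no fit. Separate the identity from the convex cone $\{(X_iBX_i^\top)_i:B\succ0\}$. This gives a nonzero $P=\operatorname{diag}(P_i)\in\mathbb S$ with $\sum_iX_i^\top P_iX_i\succeq0$ and $\operatorname{tr}P\le0$. Hence $Y(P)\succeq0$, and so $\|Y(P)\|_{\rm c}\le\operatorname{tr}Y(P)$.

By (9) and (14), $P$ satisfies (10), and we may take it to be regular. Then (14) gives $|\langle Y(P_{\rm h}),\mathrm EQ^*\rangle|\le pm^{-1/4}$. Lemma 3 provides $Q\preceq0$ with $\langle Y(P),Q\rangle>0$, which contradicts $Y(P)\succeq0$.

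(b) Use Case B, with $\mathcal C$ the positive semidefinite cone. The second term of (12) is now at most $\sqrt{p(p+1)}/2$. Let $\mathbb S'_0\subset\mathbb S'$ be the subspace in which every block has trace zero. Its dimension is $N(n-1)(n+2)/2$. Let $\mathcal Q$ consist of its elements satisfying (11).

Let $H'_0$ be the projection of $H'$ onto $\mathbb S'_0$. Put $Q^*=H'_0/\|H'_0\|_F$ when this belongs to $\mathcal Q$. That happens with probability tending to one, since $\|H'_0\|=O_P(\sqrt{n+\log p})$. Otherwise put $Q^*=\operatorname{sign}(\langle H',Q_0\rangle)Q_0$ for a fixed $Q_0\in\mathcal Q$. Then

$$\mathrm EQ^*=0,\qquad\mathrm E\langle H',Q^*\rangle=(\dim\mathbb S'_0)^{1/2}+o(p),$$

so (12) holds.

For $W\in\mathbb S'$ define $\|W\|_\circ=\max\{\langle W,A\rangle:A\in\mathbb S'_0,\ \|A\|\le1\}$. Testing against matrices supported on the corners and their transposes gives $\|W\|_{\rm c}\le\|W\|_\circ$. We claim that

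$$\|Y(P)\|_\circ\ge\frac{\sqrt{pD'}}{\log^2p}\operatorname{tr}P\qquad\text{for all }P\succeq0. \tag{15}$$

Suppose $P$ violates (15). Since $\operatorname{tr}P\le\|P_{\rm h}\|_1+\sqrt p\|P_{\rm t}\|_F$ and $\sqrt{pD'}\le D'/m$, it satisfies (10). We may therefore take it to be regular, in which case $\operatorname{tr}P\le2\sqrt p$. But Lemma 3 gives $\|Y(P)\|_\circ\ge\varepsilon_0p\sqrt{D'}/\log p$, a contradiction.

For $A=\operatorname{diag}(A_i)\in\mathbb S'_0$ we have $\langle Y(P),A\rangle=\langle P,\sum_iX_i^\top A_iX_i\rangle$. The minimax theorem, applied over $\{P\succeq0:\operatorname{tr}P=1\}$, turns (15) into (3).

In Case B we have $D'/m\ge cp^{1+3\delta/4}$. So the argument has also shown that

$$\Pr\{\Lambda\le p\log p\text{ and no certificate satisfies (3)}\}\le e^{-p}. \tag{16}$$

This completes the proof. ∎

***Proof of Theorem 3*** (a) Fix $\varepsilon\in(0,1)$ and put $N_0=\min\{N,\lfloor(1-\varepsilon)N_c\rfloor\}$. Let $\zeta$ be the fraction of sublists of size $N_0$ that have no fit. By Theorem 2(a) and Markov's inequality, $\zeta=o_P(1)$.

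Take a level $\alpha$ test whose power is at least $\pi_0\ge0$ on $\{\|\beta\|^2\ge M\sigma^2\}$. For $s>0$ put $\alpha_i=\mathrm E\varphi_i(\sqrt{1+s}\,z)$, so that $\sum_i\alpha_i\le N\alpha$. Suppose a sublist $S$ of size $N_0$ has a fit $B_S$. Averaging the power at $\sigma=1$ over $\beta\sim\mathcal N_p(0,sB_S)$ gives

$$\pi_0\Pr(\|\beta\|^2\ge M)\le\frac1N\sum_{i\in S}\alpha_i+1-\frac{N_0}N.$$

The right side is nonnegative for every $S$, and its average over all $S$ of size $N_0$ is at most $1-(1-\alpha)N_0/N$. Letting $s\to\infty$ yields

$$(1-\zeta)\pi_0\le1-(1-\alpha)N_0/N.$$

Since $\varepsilon$ is arbitrary, (a) follows.

(b) Here $cp^{2\delta}\le N\le Cp^{1/2-2\delta}$ and $\theta\to0$. Passing to a sublist cannot increase $\Lambda$. By Lemma 1, (16) and a union over at most $2^N$ sets, with probability tending to one all the certificates of Section 3.2 exist. Each satisfies

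$$\sum_{i\in S}X_i^\top A_i^SX_i\succeq\gamma I,\qquad\gamma=\sqrt{N_1np}/\log^2p.$$

The singular value bounds and the same union bound also give

$$\Big\|\sum_{i\in S}X_i^\top X_i-|S|nI\Big\|\le C\big(\sqrt{|S|np}+p\big)\qquad\text{for all }S\subset\{1,\dots,N\}. \tag{17}$$

Fix a list with these properties. The test is scale invariant, so take $\sigma=1$. Write $\beta=\sqrt\rho\,u$ with $\|u\|=1$, and put $\mu_i=X_i\beta$ and $t_i=\|X_iu\|^2$.

Fix $i$ and $\beta$. By the Hanson–Wright inequality and a union bound, with probability at least $1-e^{-N}$ the following hold for all $S\ni i$:

$$|z^\top A_i^Sz|\le\theta n/2,\qquad|\mu_i^\top A_i^Sz|\le\theta\sqrt n\|\mu_i\|,\qquad n/2\le\|z\|^2\le2n. \tag{18}$$

In particular, $0\le\mathrm Eh_i(z)\le e^{-N}$. Thus (4) takes values in $[0,1]$, and it is conditionally exact by (6).

*Signals with $\rho\ge\log^{-3}p$.* Call $i$ *blind* if $T_i(\mu_i)\le6\theta(\|\mu_i\|^2+n)$. If $i$ is not blind, then (18) implies $T_i(\mu_i+z)>\theta\|\mu_i+z\|^2$. The conditional power on that design is then at least $1-2e^{-N}$. On every design it is at least $\alpha-o(1)$.

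Suppose $N_1$ indices were blind. Their certificate and (17) would give

$$\gamma\rho\le6\theta N_1n(2\rho+1).$$

This is impossible, because $\theta N_1n/\gamma\le CN\log^3p/\sqrt p\le Cp^{-2\delta}\log^3p$. Hence, uniformly over these signals,

$$\pi_\varphi(\beta,1)\ge1-(1-\alpha)N_1/N-o(1)>\alpha.$$

This proves the asserted power bound.

*Signals with $0<\rho<\log^{-3}p$.* By (6),

$$\sum_i\{\mathrm E\psi_i(\mu_i+z)-\alpha\}=\frac\rho{\log p}\sum_iw(\rho t_i)\,u^\top X_i^\top A_iX_iu,$$

where $w(x)=\mathrm E(n+2+2K)^{-1}$ and $K$ is Poisson with mean $x/2$. We have $0<w\le1/n$ and $|w'|\le1/n^2$. Jensen's inequality gives $w(\rho n)\ge1/(2n)$. Since $|u^\top X_i^\top A_iX_iu|\le t_i$, comparing each weight with $w(\rho n)$ yields

$$n\sum_iw(\rho t_i)\,u^\top X_i^\top A_iX_iu\ge\frac\gamma2-2\rho\sum_i|t_i-n|-\sum_{t_i>2n}t_i. \tag{19}$$

Applying (17) to $\{i:t_i>n\}$ and to its complement gives $\sum_i|t_i-n|\le C\sqrt{Nnp}$. Applying it to $S=\{i:t_i>2n\}$ gives first $|S|n\le Cp$, and then $\sum_{i\in S}t_i\le Cp$. Both subtracted terms in (19) are therefore $o(\gamma)$. The total gain from the $\psi_i$ is at least $\rho\gamma/(4n\log p)$.

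Finally, $h_i$ is even and nonnegative, so

$$\mathrm Eh_i(\mu_i+z)=e^{-\|\mu_i\|^2/2}\,\mathrm E\{h_i(z)\cosh(\mu_i^\top z)\}\ge(1-\rho t_i/2)\,\mathrm Eh_i(z).$$

By (17), the total loss from the terms $h_i-\mathrm Eh_i(z)$ is at most $\rho Nne^{-N}$. This is smaller than the gain. Hence $\pi_\varphi(\beta,1)>\alpha$, which proves (b).

For $\tau>1$, (5) follows from (a) and (b) by letting $\varepsilon\to0$. For $\tau\le1$, it follows from (a) and the constant test. ∎

## References

Bandeira AS, Maillard A (2025) Exact threshold for approximate ellipsoid fitting of random points. Electron J Probab 30. arXiv:2310.05787

de la Cerda S, Potechin A, Tulsiani M, Xu J (2026) Sharp phase transition for ellipsoid fitting. arXiv:2608.12415

Dicker LH (2014) Variance estimation in high-dimensional linear models. Biometrika 101(2):269–284

Goeman JJ, van de Geer SA, van Houwelingen HC (2006) Testing against a high dimensional alternative. J R Stat Soc Ser B Stat Methodol 68(3):477–493

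Gordon Y (1985) Some inequalities for Gaussian processes and applications. Israel J Math 50(4):265–289

Ingster YI, Tsybakov AB, Verzelen N (2010) Detection boundary in sparse regression. Electron J Stat 4:1476–1526

Koehler F, Sohn Y (2026) Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372

Misiakiewicz T, Wen GG (2026) The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184

Nourdin I, Peccati G, Viens FG (2014) Comparison inequalities on Wiener space. Stochastic Process Appl 124(4):1566–1581

Peccati G, Turchi N (2021) The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. arXiv:2109.12137

Saunderson J, Chandrasekaran V, Parrilo PA, Willsky AS (2012) Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. SIAM J Matrix Anal Appl 33(4):1395–1416

Tropp JA (2016) The expected norm of a sum of independent random matrices: an elementary approach. In: High Dimensional Probability VII. Birkhäuser, Cham, pp 173–202

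Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge

Wang R, Xu X (2021) A Bayesian-motivated test for high-dimensional linear regression models with fixed design matrix. Stat Pap 62:1821–1852

Zhong PS, Chen SX (2011) Tests for high-dimensional regression coefficients with factorial designs. J Amer Statist Assoc 106(493):260–274
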